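# Workload-Aware Materialization of Junction Trees Is Hard on Stars

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference on a junction tree can be accelerated by storing extra probability tables, known as shortcut potentials. Ciaperoni, Aslay, Gionis, and Mathioudakis asked which of these tables should be stored for a given query workload and space budget. Their two theorems state that it is NP-hard to choose either one optimal shortcut potential or an optimal node-disjoint family.

We prove both theorems with one short reduction from Clique. The junction tree is a star, all variables are binary, and the queries are the edges of the input graph. The budget is 2, so both problems are in fact strongly NP-hard and have no exact pseudo-polynomial algorithm unless P = NP.

## 1 Introduction

A junction tree stores the distribution of a Bayesian network as a tree of tables. A query whose variables lie in different tables is answered by passing messages along the tree. Kanagal and Deshpande [5] shorten this computation by precomputing a *shortcut potential*, a single table that stands in for a subtree. Ciaperoni et al. [2] turn the choice of these tables into two optimization problems: SOSP for a single shortcut potential, and MOSP for several. The NP-hardness of these problems is the content of their Theorems 4.1 and 4.2.

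Their proofs locate the difficulty in the space budget, and so they must encode knapsack weights and profits in table sizes. We observe that the objective is hard to optimize on its own. On the star of Figure 1, each leaf absorbed by a shortcut potential increases the benefit per query served, but the queries that mention that leaf are no longer served. If the queries are the edges of a graph, the leaves left outside should therefore be few and span many edges. The best case is a clique.

```
         c                          {c,x_r}
    ↙   ↙ ↘   ↘                   /    |    \
  x_r  x_u  x_v  x_w        {c,x_u} {c,x_v} {c,x_w}

        (a)                           (b)
```
*Figure 1: (a) A naive Bayes network. (b) A junction tree for it, in which every separator is {c}.*

Our contributions are as follows.

- We prove that SOSP and MOSP are NP-hard, using the same unweighted instance for both (Section 4.1). The only outside result needed is the NP-hardness of Clique.
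- We deduce that neither problem can be solved in pseudo-polynomial time unless P = NP, contrary to an algorithmic claim of [2] (Section 4.2).
- As a supplement, we show that both problems remain hard under a more conservative definition of benefit (Section 4.3).

## 2 Related Work

The junction-tree algorithm goes back to Lauritzen and Spiegelhalter [7], and shortcut potentials to Kanagal and Deshpande [5]. Aslay et al. [1] study workload-aware materialization for variable elimination. Their objective is different, and our results do not concern it.

The closest work is that of Ciaperoni et al. [2], from which we take the problems and the notation. Theirs are the only earlier hardness arguments for these problems that we know of. For SOSP they reduce from tree knapsack [4]. They turn sums of weights into products by means of variables of cardinality $e^{w(v)}$, and they match the profits with further cardinalities defined as quotients. For MOSP they give a separate reduction from 0–1 knapsack, again with quotients. As written, these cardinalities need not be integers. Replacing $e^{w(v)}$ by $2^{w(v)}$ would require exponentially many bits when the weights are given in binary. Our reduction has no weights to encode, so these issues do not arise.

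Two of our ingredients are familiar. Padding a graph with isolated and universal vertices is a standard way to fix the relative size of the clique sought. Reducing Clique to the maximization of a product of two competing counts is in the spirit of Peeters's hardness proof for maximum edge biclique [9], although we do not use that result.

## 3 Problem formulation

We recall junction trees in Section 3.1 and the problems of [2] in Section 3.2.

### 3.1 Background on junction trees

**Bayesian networks.** A Bayesian network is a directed acyclic graph on discrete variables, with a conditional probability table for each variable given its parents. We write $\alpha(x)$ for the number of values of a variable $x$. In a *naive Bayes* network, one variable $c$ is the only parent of every other variable.

**Junction trees.** Each node $v$ of a junction tree $T=(V,E)$ has a *scope* $X_v$, which is a maximal clique of a triangulation of the moral graph of the network. The nodes containing any one variable form a connected subtree. Node $v$ stores the joint distribution of $X_v$, a table of size $\mu(v)=\prod_{x\in X_v}\alpha(x)$. An edge $uv$ is called a *separator* and has scope $X_u\cap X_v$. The tree is rooted at a *pivot* $r$, and $X_{T_v}$ denotes the set of variables that occur at $v$ or below it.

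The moral graph of a naive Bayes network is already triangulated, and its maximal cliques are the pairs $\{c,x\}$. Every tree on these pairs is a junction tree, because $c$ occurs at all nodes and each other variable occurs at just one.

**Queries.** A query $q$ is a set of variables whose joint distribution is requested. Its *Steiner tree* $T_q$ is the smallest subtree connecting the nodes that hold these variables, and $r_q$ is the node of $T_q$ nearest to $r$. Messages travel from the leaves of $T_q$ to $r_q$. Each node multiplies its table by the incoming messages and sums out the variables that are no longer needed.

The *message-passing cost* is the total number of operations performed. We need no exact formula for it. We use only that it drops when the table at $r_q$ is replaced by a marginal on fewer variables, provided that no node is added and no message grows.

### 3.2 Problem statement

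**Shortcut potentials and their cost.** A shortcut potential $S$ is specified by a subtree of $T$. Its node set is $V(S)$, and its pivot $r_S$ is its node nearest to $r$. Let $\mathit{cut}(S)$ be the set of separators with exactly one end in $V(S)$, and let $X_S$ be the union of their scopes. The potential stores the joint distribution of $X_S$, at cost $\mu(S)=\prod_{x\in X_S}\alpha(x)$.

**Benefit of a shortcut potential.** A potential earns benefit only from the queries that can use it.

**Definition 3.1 (Usefulness).** A potential $S$ is *useful* for $q$ if replacing the nodes of $V(S)$ in $T_q$ by $S$ retains every variable of $q$ and lowers the message-passing cost, and moreover either

(i) $r_q\notin V(S)$, and a path from a leaf of $T_q$ to $r_q$ contains at least two separators of $\mathit{cut}(S)$; or

(ii) $r_q\in V(S)$, and such a path contains at least one separator of $\mathit{cut}(S)$.

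We set $\delta_S(q)=1$ if $S$ is useful for $q$, and $\delta_S(q)=0$ otherwise. Our proofs hold whether the path condition is required for some leaf or for every leaf.

**Definition 3.2 (Benefit).** For a query $q$, and for a query log $\mathcal Q$ with probabilities $\Pr(q)$, let

$$
B(S,q)=\delta_S(q)\sum_{v\in V(S)}\mu(v)\prod_{x\in X_{T_v}\cap q}\alpha(x),
\qquad
B(S,\mathcal Q)=\sum_{q\in\mathcal Q}\Pr(q)\,B(S,q).
$$

Both problems take as input a junction tree $T$ with pivot $r$, a query log $\mathcal Q$, and a budget $K$.

**Problem 1 (Single Optimal Shortcut Potential, SOSP).** Given also a node $r_S$, maximize $B(S,\mathcal Q)$ over the potentials $S$ with pivot $r_S$ and $\mu(S)\le K$.

**Problem 2 (Multiple Optimal Shortcut Potentials, MOSP).** Maximize $\sum_i B(S_i,\mathcal Q)$ over the nonempty families of pairwise node-disjoint potentials with $\sum_i\mu(S_i)\le K$.

## 4 Complexity and algorithms

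We first prove the two hardness theorems. We then turn to their consequences for exact algorithms and to a variant of the objective. For a set $W$ of vertices of a graph, $e(W)$ denotes the number of edges with both ends in $W$.

### 4.1 Problem complexity

**Theorem 4.1.** *SOSP is NP-hard. This holds even when the network is naive Bayes with binary variables, the junction tree is a star, the queries are equally likely pairs of variables, and $K=2$.*

*Proof.* We reduce from Clique, which is NP-hard [6]: given a graph $H$ on $h$ vertices and an integer $1\le k\le h$, decide whether $H$ has a clique of size $k$. Put $t=h+4$. Add to $H$ first $k$ isolated vertices, and then $2t-k$ vertices adjacent to all other vertices, old and new. The resulting graph $G$ has a vertex set $U$ of size $h+2t=3t-4$ and has $m\ge1$ edges. It has a clique of size $2t$ exactly when $H$ has one of size $k$.

Let $T$ be the star with center $r$ and leaf set $U$. Give each node $v$, including $r$, the scope $\{c,x_v\}$, where all variables are binary. This is a junction tree of a naive Bayes network, as in Figure 1, and the entries of its tables play no role. For each edge $uv$ of $G$, include the query $\{x_u,x_v\}$ with probability $1/m$. Set $r_S=r$ and $K=2$. The construction takes polynomial time.

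A potential with pivot $r$ is determined by the set $W\subseteq U$ of leaves that it omits. Call it $S_W$. Its scope is contained in $\{c\}$, so it always fits the budget.

The Steiner tree of the query $\{x_u,x_v\}$ is the path $u,r,v$. If $u$ or $v$ lies in $V(S_W)$, the replacement loses a query variable, so $S_W$ is not useful. If $u,v\in W$, both variables are retained and condition (ii) holds. The only change to the Steiner tree is that the table on $\{c,x_r\}$ becomes its marginal on $\{c\}$, which lowers the cost. Hence $S_W$ is useful for exactly $e(W)$ queries.

For each of these queries, the center contributes $4\cdot2\cdot2=16$ to the benefit, and each of the $3t-4-|W|$ leaves in $V(S_W)$ contributes $4$. Therefore

$$
B(S_W,\mathcal Q)=\frac4m\,(3t-|W|)\,e(W)\;\le\;\frac4m\,g(|W|),
\qquad\text{where } g(w)=(3t-w)\binom w2. \tag{1}
$$

Since $|W|<3t$, equality holds exactly when $W$ is a clique of $G$. The difference

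$$
g(w+1)-g(w)=\tfrac12\,w\,(6t-3w-1)
$$

is zero for $w=0$, positive for integers $0<w<2t$, and negative for $w\ge2t$. So $2t$ is the unique maximizer of $g$ on the nonnegative integers. It follows that a benefit of at least $4g(2t)/m$ is attainable if and only if $G$ has a clique of size $2t$. ∎

The same instance settles the second problem.

**Theorem 4.2.** *MOSP is NP-hard, under the same restrictions.*

*Proof.* In the instance above, a potential that avoids $r$ consists of a single leaf. It does not contain $r_q=r$, and its cut has only one separator. It thus satisfies neither (i) nor (ii) and has benefit zero. At most one member of a node-disjoint family contains $r$, so MOSP and SOSP have the same optimal value. ∎

The last argument also shows that SOSP remains NP-hard if $r_S$ may be chosen freely.

### 4.2 Consequences for exact algorithms

Every clique table in the reduction has four entries. The query probabilities and the target benefit are ratios of polynomially bounded integers. The instance therefore has polynomial size even if all tables are listed explicitly and all numbers are written in unary.

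**Corollary 4.3.** *SOSP and MOSP are strongly NP-hard. Unless P = NP, neither can be solved exactly in time polynomial in the input length and $K$.*

Sections 4.2 and 4.3 of [2] present the dynamic programs LRDP and BUDP as exact algorithms for the two problems. Their stated running times on a tree with $n$ nodes are $O(nK^2)$ and, with preprocessing, $O(n^2K^2+nK^3)$. Unless P = NP, they cannot be both exact and this fast for the problems as defined. The time needed to evaluate benefits does not explain the discrepancy, since (1) is easy to evaluate.

Equation (1) shows the obstacle. LRDP adds up values computed separately for different branches. However, extending a potential into one branch can make it useless for a query, and this cancels what all the other branches earned from that query. The savings measured experimentally in [2] do not depend on exact optimality.

### 4.3 Restricting the benefit to the Steiner tree

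Definition 3.2 follows [2] in summing over all of $V(S)$, including nodes outside $T_q$, and the proof of Theorem 4.1 uses those terms. One might prefer to sum only over the nodes of $V(S)$ that lie in $T_q$. Call the resulting benefit $B'$. This variant is not needed for the results above, but it is also hard, as we see by subdividing the star.

**Proposition 4.4.** *With $B'$ in place of $B$, both SOSP and MOSP are NP-hard for binary naive Bayes networks and $K=2$.*

*Proof.* Computing the independence number of a 3-regular graph is NP-hard [3, problem GT20; 8]. Let $G$ be such a graph, with $n\ge4$ vertices. Form $T$ from a pivot $r$ and one path $r,u_1,u_2,u_3,u_4$ for each vertex $u$ of $G$. Each node $a$ of $T$ has scope $\{c,x_a\}$, with binary variables. For each of the $3n$ ordered pairs $(u,v)$ of adjacent vertices, include the query $\{x_{u_4},x_{v_1}\}$ with probability $1/(3n)$. Set $r_S=r$ and $K=2$.

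A potential $S$ with pivot $r$ contains, for each $u$, the first $d_u$ of the nodes $u_1,\dots,u_4$, where $0\le d_u\le4$. It retains both variables of the query for $(u,v)$ exactly when $d_u\le3$ and $d_v=0$. In that case it is useful: condition (ii) holds, the table at the pivot shrinks, and no message grows. Its benefit for this query is then $16+8d_u$.

Changing every nonzero $d_u$ to $3$ lowers the benefit of no query. We may therefore assume that $d_u=3$ on some vertex set $I$ and $d_u=0$ elsewhere. There are $3(n-|I|)$ adjacent ordered pairs $(u,v)$ with $v\notin I$, and $3|I|-2e(I)$ of them have $u\in I$. Hence

$$
3n\,B'(S,\mathcal Q)=48(n-|I|)+24\bigl(3|I|-2e(I)\bigr)=48n+24\bigl(|I|-2e(I)\bigr).
$$

The maximum of $|I|-2e(I)$ is the independence number of $G$. Indeed, a maximum independent set attains that value. Conversely, deleting one end of each edge inside any set $I$ leaves an independent set of size at least $|I|-e(I)$. This proves the claim for SOSP.

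For MOSP, every proper subtree costs $2$, and the whole tree meets every other subtree. A feasible family thus has just one member $S$. If $S$ avoids $r$, it lies within the path of some vertex $u$. Only the three queries containing $x_{u_4}$ can then give it benefit, at most $24$ each. So $3n\,B'(S,\mathcal Q)\le72<48n$, and the two problems again have the same optimal value. ∎

## 5 Conclusions

On a star, the benefit of a shortcut potential is an edge count multiplied by a linear function of a vertex count. This identity gives both hardness theorems of Ciaperoni et al. and strengthens them to strong NP-hardness at treewidth one and constant budget. Our instances have a pivot of large degree. It would be interesting to determine which restrictions on the tree or the workload allow efficient exact algorithms, and how well the general problems can be approximated.

## References

[1] C. Aslay, M. Ciaperoni, A. Gionis, and M. Mathioudakis. Workload-aware materialization for efficient variable elimination on Bayesian networks. In *ICDE*, 2021.

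[2] M. Ciaperoni, C. Aslay, A. Gionis, and M. Mathioudakis. Workload-aware materialization of junction trees. In *EDBT*, 2022. arXiv:2110.03475.

[3] M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.

[4] D. S. Johnson and K. A. Niemi. On knapsacks, partitions, and a new dynamic programming technique for trees. *Mathematics of Operations Research* 8(1):1–14, 1983.

[5] B. Kanagal and A. Deshpande. Indexing correlated probabilistic databases. In *SIGMOD*, 455–468, 2009.

[6] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 85–103. Plenum, 1972.

[7] S. L. Lauritzen and D. J. Spiegelhalter. Local computations with probabilities on graphical structures and their application to expert systems. *Journal of the Royal Statistical Society, Series B* 50(2):157–224, 1988.

[8] B. Mohar. Face covers and the genus problem for apex graphs. *Journal of Combinatorial Theory, Series B* 82(1):102–117, 2001.

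[9] R. Peeters. The maximum edge biclique problem is NP-complete. *Discrete Applied Mathematics* 131(3):651–654, 2003.
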